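# The optimal constant for embedding a random class with a Lipschitz function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well $N\ge n$ random points of $\{-1,1\}^n$ embed with a Lipschitz function in an arbitrary normed space of dimension $O(n)$. The answer is an explicit expression in the distances of the subspaces of the space, and of its dual, to the spaces $\ell_1^k$. Our upper and lower bounds differ only in their constants. This strengthens a theorem of Mendelson, which gives a lower bound for $N\ge Cn\log n$. It also disproves his conjecture on the optimal constant and shows that a Lipschitz function can outperform the margin by a factor of order $\sqrt n$. For the margin, we prove that linearly many random functions suffice for the lower bound in every $n$-dimensional space.

**Keywords:** Lipschitz embeddings of function classes, margin, random sign matrices, metric entropy, Banach–Mazur distance.

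## 1 Introduction

This article concerns the cost of representing a class of binary functions by linear functionals on a prescribed space. A *class* is a family $F=(f_i)_{i=1}^N$ of points of $\{-1,1\}^n$, regarded as functions on $\{1,\dots,n\}$. It is *random* if the $Nn$ values $f_i(j)$ are independent symmetric signs. The unit ball of a normed space $X$ is denoted by $B_X$. The following notions are taken from Mendelson [9].

**Definition 1.1** *Let $1/2<\delta\le1$. Denote by $L(F,X,\delta)$ the infimum of the numbers $L\ge1$ for which there are $x_1,\dots,x_n\in B_X$, $x_1^*,\dots,x_N^*\in B_{X^*}$ and an $L$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ such that, for every $i$,*
$$\phi(x_i^*(x_j))=f_i(j)\quad\text{for at least }\delta n\text{ indices }j .$$
*The margin $m(F,X,\delta)$ is the supremum of the numbers $\gamma\ge0$ for which the same can be achieved with the requirement $f_i(j)x_i^*(x_j)\ge\gamma$. Embeddings with $\delta<1$ are called soft, and $\delta$ is omitted when it equals $1$.*

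Let $\rho_X(k)$ be the smallest Banach–Mazur distance between $\ell_1^k$ and a subspace of $X$. Every class satisfies $L(F,X)\le 1/m(F,X)\le\rho_X(n)$. The main theorem of [9] (Theorem 4.3 there) is a partial converse: if $\dim X=n$ is large enough and $N\ge C(\delta)n\log n$, then with probability at least $1-e^{-cN}$ a random class satisfies
$$L(F,X,\delta)\ge c(\delta)\,\rho_X\Big(\frac{c(\delta)n}{\log n}\Big)\qquad\text{and}\qquad L(F,X,\delta)\ge \frac{c(\delta)\,n^{1-1/p}}{T_p(X)}, \tag{1.1}$$
where $T_p(X)$ is the type $p$ constant. Conjecture 5.1 of [9] predicts that $L(F,X,\delta)\ge c(\delta)\rho_X(n)$ already for $N\ge C(\delta)n$. The same article asks whether general Lipschitz functions are ever substantially better than the margin. Both problems are instances of the following one.

**Question 1** *Given an $n$-dimensional space $X$ and $N\ge n$, what is the embedding constant of a random class of $N$ functions?*

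The answer is given in terms of the parameter
$$\lambda_X(s)=\min_{1\le k\le\dim X}\big(e^{s}\rho_X(1)\rho_X(2)\cdots\rho_X(k)\big)^{1/k},\qquad s>0 .$$
Our main result, Theorem 4.1, states that if $\dim X=O(n)$ and $N\ge n$, then with probability at least $1-e^{-cNn}$,
$$c\min\{\lambda_X(cn),\lambda_{X^*}(cN),Nn\}\le L(F,X,\delta)\le16\min\{\lambda_X(100n),\lambda_{X^*}(100N),Nn\}. \tag{1.2}$$
Here $c$ depends only on $\delta$ and on the bound on $\dim X/n$. The lower bound contains both parts of (1.1), and the upper bound is valid for every class. For instance, in $\ell_\infty^n$ with $N\ge Cn\log n$, the constant is of order $\sqrt n$, while (1.1) loses a logarithmic factor.

The dual space, which does not appear in (1.1), governs the range $n\le N\le Cn\log n$. It also follows from (1.2) that neither of the two logarithms in Mendelson's theorem can simply be deleted, so the conjecture is false. For the margin, however, we show that the hypothesis $N\ge Cn\log n$ of [9, Theorem 4.4] can be replaced by $N\ge Cn$, at the cost of a constant factor in the margin (Theorem 4.2).

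Lower bounds of this kind originate in the work of Ben-David, Eiron and Simon [4] on Hilbert space. In that setting, the optimal order of the margin for $N\ge cn$ is due to Linial, Mendelson, Schechtman and Shraibman [7]. Lipschitz images of general classes of small combinatorial dimension, with an application to Hilbert space, are studied in [10]. Recent obstructions to linear embeddings, based on learning rates, can be found in [2].

Like [9], we use a union bound. The net used there for the points $x_1,\dots,x_n$ has $\exp(Cn^2\log n)$ elements, which forces $N\ge Cn\log n$. Our main step replaces it by a family of only $\exp(\theta n^2)$ systems of points, with $\theta$ arbitrarily small. These systems need not approximate $x_1,\dots,x_n$. They only dominate the quadratic form $\sum_jx^*(x_j)^2$, and this allows us to discretize the functionals first and the points afterwards.

Section 2 collects notation and the results we quote. Section 3 constructs the embeddings. Section 4 contains the lower bounds, their applications and the counterexamples.

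## 2 Preliminaries

All normed spaces are real, nonzero and finite dimensional, and logarithms are natural unless a base is indicated. The symbol $|\cdot|$ denotes the cardinality of a finite set and the volume of a convex set. We write $P_\sigma$ for the coordinate projection onto $\mathbb R^\sigma$, where volume is $|\sigma|$-dimensional and $|P_\emptyset K|=1$. Put $B_\infty^\sigma=[-1,1]^\sigma$. For a vector or a matrix, $\|\cdot\|_{L_2}$ is the square root of the average of the squares of its entries.

Let $d=\dim X$. For an integer $1\le k\le d$, $\rho_X(k)$ is the least $t$ for which there are $x_1,\dots,x_k\in B_X$ with
$$\sum_{j=1}^k|\xi_j|\le t\Big\|\sum_{j=1}^k\xi_jx_j\Big\|\qquad\text{for all }\xi\in\mathbb R^k. \tag{2.1}$$
By the Hahn–Banach theorem, (2.1) means that any values in $[-1,1]$ can be prescribed at $x_1,\dots,x_k$ by a functional of norm at most $t$. The function $\rho_X$ is nondecreasing, $\rho_X(1)=1$, and an Auerbach basis shows that $\rho_X(k)\le k$. For real $s>0$ set $\rho_X(s)=\rho_X(\lceil s\rceil)$, with the value $\infty$ if $s>d$. Define
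$$v_X(t)=|\{1\le k\le d:\rho_X(k)\le t\}|,\qquad H_X(t)=\int_0^tv_X(u)\frac{du}u=\max_{0\le k\le d}\sum_{j=1}^k\log\frac t{\rho_X(j)}.$$
The function $H_X$ is continuous, vanishes on $(0,1]$ and is strictly increasing afterwards. The last expression for it gives
$$H_X(\lambda_X(s))=s. \tag{2.2}$$

**Lemma 2.1** *Let $s>0$ and let $1\le k\le d$ be an integer.*

1. *$e^{s/d}\le\lambda_X(s)\le e^{s/k}\rho_X(k)$.*
2. *If $(k-1)\log\rho_X(k)\le s$, then $\lambda_X(s)\ge\rho_X(k)$.*
3. *If $b,\alpha>0$ and $\rho_X(j)\ge bj^\alpha$ for $j=1,\dots,d$, then $\lambda_X(s)\ge b\,(s/2\alpha)^\alpha e^{s/2d}$.*

**Proof.** The first part is immediate from the definition. The second follows from (2.2), since $H_X(\rho_X(k))\le(k-1)\log\rho_X(k)$. For the third, combine $(j!)^{1/j}\ge j/e$ with
$$e^{s/j}\ge e^{s/2d}\big(e^{s/(2\alpha j)}\big)^\alpha\ge e^{s/2d}\Big(\frac{es}{2\alpha j}\Big)^\alpha .\qquad\blacksquare$$

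We use the Sauer–Shelah lemma in the following form. It holds because $\sum_{i\le r/8}\binom ri\le(8e)^{r/8}<(3/2)^r$.

**Lemma 2.2** *If $r\ge1$, $A\subset\{-1,1\}^r$ and $|A|\ge(3/2)^r$, there is a set $\tau$ with $|\tau|>r/8$ and $P_\tau A=\{-1,1\}^\tau$.*

For a nonempty compact convex set $K\subset\mathbb R^q$ and $s>0$,
$$\Big|K+\frac s2B_\infty^q\Big|=\sum_{\sigma\subset\{1,\dots,q\}}s^{q-|\sigma|}|P_\sigma K|. \tag{2.3}$$
This known formula (see Pajor [11]) follows by adding the $q$ coordinate segments one at a time. Adding a segment of length $s$ increases the volume by $s$ times the volume of the projection along it.

Three further results will be quoted. The first is the dual Sudakov inequality, the second is Pisier's regular version of Milman's ellipsoid theorem, and the third is Warren's bound.

**Theorem 2.3** [12] *There is an absolute constant $C$ with the following property. If $\|\cdot\|$ is a norm on $\mathbb R^q$, $g$ is a standard Gaussian vector and $s>0$, then the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|g\|)^2/s^2)$ balls of radius $s$ in that norm.*

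**Theorem 2.4** [13, Chapter 7] *There is an absolute constant $C_1\ge1$ such that every symmetric convex body $K\subset\mathbb R^q$ admits a centered ellipsoid $\mathcal E$ with the following property. For every $s\ge1$, $K$ is covered by at most $e^{C_1q/s}$ translates of $s\mathcal E$, and $\mathcal E$ is covered by at most $e^{C_1q/s}$ translates of $sK$.*

**Theorem 2.5** [17] *If $p\ge k$, then $p$ real polynomials of degree at most $2$ in $k$ variables have at most $(8ep/k)^k$ sign patterns in $\{-1,1\}^p$.*

## 3 Embedding an arbitrary class

A periodic function $\phi$ can read several digits of the single number $x^*(x)$ if it is applied to several multiples of $x$. This is the mechanism behind the classical fact that the signs of the functions $\sin(\omega\,\cdot)$ have infinite VC dimension [15]. We apply it to $\ell_1$-subspaces of all dimensions at once. The next lemma, a pigeonhole argument in the spirit of Elton [5], prevents these subspaces from interfering with one another.

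**Lemma 3.1** *Let $1\le k\le\dim X$, and let $Z\subset X$ be a subspace of dimension at most $k/6$. There is a set $B\subset B_X$ with $k/8<|B|\le k$ such that every function $B\to[-1,1]$ is the restriction of a functional which vanishes on $Z$ and has norm at most $3\rho_X(k)$.*

**Proof.** Take $x_1,\dots,x_k$ as in (2.1) with $t=\rho_X(k)$, and let
$$S=\{y\in X^*:\ \|y\|\le t,\ |y(x_j)|\le1\text{ for all }j\}.$$
For $\varepsilon\in\{-1,1\}^k$ choose $y_\varepsilon\in S$ with $y_\varepsilon(x_j)=\varepsilon_j$.

The set $S|_Z$ of restrictions to $Z$ is compact, convex and symmetric. By the volumetric estimate it is covered by at most $5^{k/6}\le(4/3)^k$ translates of $\frac12S|_Z$. Hence there are $A\subset\{-1,1\}^k$ with $|A|\ge(3/2)^k$ and elements $s_\varepsilon\in S$ such that the functionals $y'_\varepsilon=y_\varepsilon-s_\varepsilon/2$, $\varepsilon\in A$, all coincide on $Z$. They satisfy $\|y'_\varepsilon\|\le3t/2$ and $\varepsilon_jy'_\varepsilon(x_j)\ge1/2$.

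Let $\tau$ be given by Lemma 2.2. For $\xi\in\mathbb R^\tau$ choose $\varepsilon,\varepsilon'\in A$ with $\varepsilon_j\xi_j=|\xi_j|$ and $\varepsilon'_j=-\varepsilon_j$ on $\tau$. Testing against $y'_\varepsilon-y'_{\varepsilon'}$ gives
$$\sum_{j\in\tau}|\xi_j|\le3t\Big\|z+\sum_{j\in\tau}\xi_jx_j\Big\|\qquad\text{for all }z\in Z .$$
By the Hahn–Banach theorem, $B=\{x_j:j\in\tau\}$ is as required. ■

**Theorem 3.2** *For every $X$ and every $n$, $L(\{-1,1\}^n,X)\le16\lambda_X(100n)$.*

**Proof.** Let $\psi$ be the $1$-periodic function which equals $1$ on $[0,1/4]$, equals $-1$ on $[1/2,3/4]$, and is affine on the gaps. It is $8$-Lipschitz, and has the following property.

$(*)$ *For $r\ge1$, $u_0\in\mathbb R$ and signs $\varepsilon_0,\dots,\varepsilon_{r-1}$, there is $u$ with $|u-u_0|\le4^{r-1}/2$ and $\psi(4^{-l}u)=\varepsilon_l$ for $0\le l<r$.*

Indeed, put $b_l=(1-\varepsilon_l)/4$ and $u=\sum_{l<r}b_l4^l$. Modulo $1$, the number $4^{-l}u$ lies in $[b_l,b_l+1/6]$, so $\psi(4^{-l}u)=\varepsilon_l$. These values do not change if an integer multiple of $4^{r-1}$ is added to $u$, which proves $(*)$.

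Set $t=\lambda_X(100n)$ and $t_j=\rho_X(8^j)$, and let $J\ge0$ be the largest integer with $t_J\le t$. Choose $B_0,\dots,B_J$ successively by Lemma 3.1, with $k=8^j$ and $Z_j=\operatorname{span}\bigcup_{i<j}B_i$. This is possible because $\dim Z_j<8^j/7$. Put
$$r_j=\max\{0,\ 1+\lfloor\log_4(t/t_j)\rfloor-(J-j)\},$$
and consider the points
$$4^{-l}x\in B_X,\qquad 0\le j\le J,\quad x\in B_j,\quad0\le l<r_j. \tag{3.1}$$

Assign arbitrary signs to these points. We define functionals $y_0,\dots,y_J$ in turn, with $y_j$ vanishing on $Z_j$. If $r_j=0$, let $y_j=0$. Otherwise apply $(*)$ to each $x\in B_j$, with $u_0=\sum_{i<j}y_i(x)$. By the choice of $B_j$, there is $y_j$ vanishing on $Z_j$ such that $\psi\big(4^{-l}\sum_{i\le j}y_i(x)\big)$ is the assigned sign for all $x\in B_j$ and $l<r_j$, and
$$\|y_j\|\le\tfrac32t_j4^{r_j-1}\le\tfrac32t\,4^{j-J}.$$
The later functionals vanish on $B_j$, and $y=\sum_jy_j$ has norm at most $2t$. Thus $x^*=y/2t\in B_{X^*}$ and the fixed $16t$-Lipschitz function $\phi(u)=\psi(2tu)$ realize all the assigned signs.

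It remains to count the points in (3.1). Let $\Sigma=\sum_j8^jr_j$. Since $r_J\ge1$, we have $\Sigma\ge8^J$, and so $\sum_j8^j(J-j)\le\frac8{49}\Sigma$. Grouping the integers $k$ into the intervals $[8^j,8^{j+1})$ gives
$$100n=H_X(t)\le7\sum_{j=0}^J8^j\log\frac t{t_j}\le7\log4\sum_{j=0}^J8^j(r_j+J-j)\le12\Sigma .$$
Hence there are at least $\Sigma/8\ge n$ points. ■

**Corollary 3.3** *Every class $F$ of $N$ functions on $\{1,\dots,n\}$ satisfies*
$$L(F,X)\le16\min\{\lambda_X(100n),\lambda_{X^*}(100N),Nn\},\qquad \frac1{m(F,X)}\le\min\{\rho_X(n),\rho_{X^*}(N)\}.$$

**Proof.** An embedding of the transpose of the matrix $(f_i(j))$ in $X^*$ is an embedding of $F$ in $X$. Therefore Theorem 3.2 and (2.1) give all the bounds except the one by $Nn$.

For that bound, take unit vectors $x,x^*$ with $x^*(x)=1$, and set $x_j=e^{-(j-1)/(Nn)}x$ and $x_i^*=e^{-(i-1)/N}x^*$. The $Nn$ numbers $x_i^*(x_j)$ are $1/(eNn)$-separated. Any signs on them extend to a $2eNn$-Lipschitz function. ■

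## 4 Lower bounds for random classes

We now show that for a random class one of these constructions is essentially optimal, even among soft embeddings.

**Theorem 4.1** *For every $1/2<\delta\le1$ and $a\ge1$ there is $c=c(\delta,a)\in(0,1)$ with the following property. Let $N\ge n$ and $\dim X\le an$. With probability at least $1-\exp(-(\delta-\frac12)^2Nn/4)$, a random class of $N$ functions on $\{1,\dots,n\}$ satisfies*
$$c\min\{\lambda_X(cn),\lambda_{X^*}(cN),Nn\}\le L(F,X,\delta)\le16\min\{\lambda_X(100n),\lambda_{X^*}(100N),Nn\}.$$

For the margin, the same role is played by $\rho$.

**Theorem 4.2** *Under the same assumptions, with the same probability and for a suitable $c=c(\delta,a)\in(0,1)$,*
$$c\min\{\rho_X(cn),\rho_{X^*}(cN)\}\le\frac1{m(F,X,\delta)}\le\min\{\rho_X(n),\rho_{X^*}(N)\}.$$
*In particular, if $\dim X=n$ and $N>n/c$, then $m(F,X,\delta)\le1/(c\rho_X(cn))$.*

The upper bounds are contained in Corollary 3.3. The lower bounds require an entropy estimate and a substitute for a net of $(B_X)^n$.

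For a compact, convex, symmetric set $K\subset\mathbb R^q$, let
$$v_K(t)=\max\{|\sigma|:B_\infty^\sigma\subset tP_\sigma K\},\qquad H_K(t)=\int_0^tv_K(u)\frac{du}u .$$
Thus $v_K(t)$ is the combinatorial dimension of $K$ at scale $1/t$. For $w\in(B_X)^q$ define $T_w:X^*\to\mathbb R^q$ by $T_wy=(y(w_l))_{l\le q}$, and put $K_w=T_wB_{X^*}$. Similarly, for $y\in(B_{X^*})^N$ put $K_y=\{(y_i(x))_{i\le N}:x\in B_X\}$. By (2.1),
$$v_{K_w}\le v_X\qquad\text{and}\qquad v_{K_y}\le v_{X^*}. \tag{4.1}$$

The use of volumes of coordinate projections to find cubes goes back to Pajor [11] and was developed by Vershynin [16]; see also Rudelson and Vershynin [14]. We need a version which adds up the contributions of all scales.

**Lemma 4.3** *Let $K\subset\mathbb R^q$ be compact, convex and symmetric, and let $t,\theta>0$. If $A\subset K$ is $1/t$-separated in $\ell_\infty^q$, then*
$$\log|A|\le\theta q+8H_K(6t/\theta).$$
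*In particular, $K$ contains a $1/t$-net in $\ell_\infty^q$ satisfying this bound.*

**Proof.** Let $G(u)=\max_\sigma u^{|\sigma|}|P_\sigma K|$. We first claim that a set $\sigma$ attaining this maximum satisfies $|\sigma|\le8v_K(6u)$.

Assume that $r=|\sigma|\ge1$ and put $T=uP_\sigma K$. By maximality, $|T|\ge1$ and $|P_\tau T|\le|T|$ for all $\tau\subset\sigma$. By (2.3), $|T+\frac16B_\infty^\sigma|\le(4/3)^r|T|$. The function
$$b\mapsto|\{\varepsilon\in\{-1,1\}^\sigma:b+\varepsilon/6\in T\}|$$
is supported in $T+\frac16B_\infty^\sigma$ and has integral $2^r|T|$. It is therefore at least $(3/2)^r$ at some point $b$. By Lemma 2.2 and convexity, $P_\tau T$ contains a translate of $\frac16B_\infty^\tau$ for some $\tau\subset\sigma$ with $|\tau|>r/8$. Being convex and symmetric, it contains $\frac16B_\infty^\tau$ itself. This proves the claim.

The function $\log G$ vanishes for small $u$ and is continuous and piecewise affine in $\log u$. Its slope is the cardinality of a maximizing set. Integrating the claim gives $\log G(u)\le8H_K(6u)$.

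Finally, the open cubes of side $1/t$ centered at the points of $A$ are disjoint. By (2.3),
$$|A|\le\sum_\sigma t^{|\sigma|}|P_\sigma K|\le G(t/\theta)\sum_\sigma\theta^{|\sigma|}\le e^{\theta q}G(t/\theta).\qquad\blacksquare$$

The next lemma is what allows us to go below $N=n\log n$. Its proof begins with the exchange argument from the theory of $D$-optimal designs [6, 8].

**Lemma 4.4** *For every $\theta>0$ and $a\ge1$ there is $R=R(\theta,a)\ge1$ with the following property. Let $d=\dim X\le an$ and $q=n+2d$. There is a set $\mathcal W\subset(B_X)^q$ with $\log|\mathcal W|\le\theta n^2$ such that for all $x_1,\dots,x_n\in B_X$, some $w\in\mathcal W$ satisfies*
$$\Big(\frac1n\sum_{j=1}^ny(x_j)^2\Big)^{1/2}\le R\,\|T_wy\|_{L_2}\qquad\text{for all }y\in X^*. \tag{4.2}$$

**Proof.** Identify $X$ and $X^*$ with $\mathbb R^d$, and choose $z_1,\dots,z_{2d}\in B_X$ maximizing $\det\sum_lz_lz_l^T$. The maximum is positive, so after a linear change of coordinates we may assume that $\sum_lz_lz_l^T=I$. Thus $\|y\|_2^2=\sum_ly(z_l)^2$.

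Taking traces shows that one of these points, say $z$, has $\|z\|_2^2\le1/2$. Replacing it by any $x\in B_X$ and using maximality,
$$1\ge\det(I-zz^T+xx^T)=(1-\|z\|_2^2)(1+\|x\|_2^2)+\langle x,z\rangle^2\ge\tfrac12(1+\|x\|_2^2).$$
Hence $\|x\|_2\le1$ on $B_X$.

Regard the elements of $(B_X)^n$ as $d\times n$ matrices. Their Hilbert–Schmidt norms are at most $\sqrt n$, and the expected operator norm of a standard Gaussian $d\times n$ matrix is at most $\sqrt d+\sqrt n$. By Theorem 2.3, $(B_X)^n$ contains an $s$-net in the operator norm with at most $\exp(C'n(n+d)/s^2)$ elements, where $C'$ is absolute. Choose $s=s(\theta,a)$ so that this is at most $e^{\theta n^2}$. Form $\mathcal W$ by appending $z_1,\dots,z_{2d}$ to each element of the net.

Given $U=(x_1,\dots,x_n)$, take $U_0$ in the net with $\|U-U_0\|\le s$, and let $w$ be the corresponding element of $\mathcal W$. Then
$$\|U^Ty\|_2\le\|U_0^Ty\|_2+s\|y\|_2\le\sqrt{1+s^2}\,\Big(\sum_{l=1}^qy(w_l)^2\Big)^{1/2}.$$
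Since $q\le3an$, (4.2) holds with $R^2=3a(1+s^2)$. ■

From now on $\beta=\delta-1/2$. Say that an $N\times n$ sign matrix *predicts* $F$ if it agrees with $(f_i(j))$ in at least $(1+\beta)Nn/2$ entries. By Hoeffding's inequality, a fixed matrix predicts a random class with probability at most $e^{-\beta^2Nn/2}$. For each theorem it therefore suffices to construct a deterministic family of at most $e^{\beta^2Nn/4}$ sign matrices, such that every class violating the lower bound is predicted by one of them.

**Proof (of Theorem 4.1).** Let $\theta=\beta^2/(40a)$, take $R$ and $\mathcal W$ from Lemma 4.4, and set
$$c=\min\Big\{\frac{\beta^2}{168},\frac{\theta\sqrt\beta}{36R}\Big\},\qquad L=c\min\{\lambda_X(cn),\lambda_{X^*}(cN),Nn\},\qquad t=\frac{3L}{\sqrt\beta}.$$
We may assume that $L>1$. Since $12Rt/\theta\le L/c$, (2.2) gives
$$H_X(12Rt/\theta)\le cn,\qquad H_{X^*}(12Rt/\theta)\le cN .$$
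By Lemma 4.3 and (4.1), we can fix the following sets.

- For each $w\in\mathcal W$, a set $\mathcal N_w\subset B_{X^*}$ whose image under $T_w$ is a $1/(2Rt)$-net of $K_w$ in $\ell_\infty^q$, with $\log|\mathcal N_w|\le(3a\theta+8c)n$.
- For each $y\in(\mathcal N_w)^N$, a $1/(2Rt)$-net $\mathcal N_y\subset K_y$ in $\ell_\infty^N$, with $\log|\mathcal N_y|\le(\theta+8c)N$.

Let $\mathcal A$ be the set of $N\times n$ matrices whose columns all belong to one of the sets $\mathcal N_y$. Their entries lie in $[-1,1]$, and
$$\log|\mathcal A|\le\theta n^2+(3a\theta+8c)Nn+(\theta+8c)Nn\le(5a\theta+16c)Nn .$$

Consider any matrix $M=(x_i^*(x_j))$ with $x_j\in B_X$ and $x_i^*\in B_{X^*}$. Choose $w$ satisfying (4.2), and then $y_i\in\mathcal N_w$ with $\|T_w(x_i^*-y_i)\|_\infty\le1/(2Rt)$. By (4.2), the matrix $M'=(y_i(x_j))$ satisfies $\|M-M'\|_{L_2}\le1/(2t)$. The columns of $M'$ belong to $K_y$, so there is $A\in\mathcal A$ with $\|M-A\|_{L_2}\le1/t$. Since $4L^2/t^2<\beta/2$, Chebyshev's inequality yields
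$$|M_{ij}-A_{ij}|\le\frac1{2L}\quad\text{for all but at most }\beta Nn/2\text{ pairs }(i,j). \tag{4.3}$$

Suppose now that $L(F,X,\delta)<L$, and that this is witnessed by $M$ and $\phi$. Call a pair $(i,j)$ *good* if $\phi(M_{ij})=f_i(j)$ and the inequality in (4.3) holds. There are at least $(1+\beta)Nn/2$ good pairs.

Fix a partition of $[-1,1]$ into $\lceil4L\rceil\le5L$ intervals of length at most $1/(2L)$. If the entries of $A$ at two good pairs lie in the same interval, then the corresponding entries of $M$ differ by at most $3/(2L)$. The two signs $f_i(j)$ then differ by at most $3/2$, so they are equal. Thus $F$ is predicted by $(\chi(A_{ij}))$ for some $\chi:[-1,1]\to\{-1,1\}$ which is constant on each interval.

As $L\le cNn$, the logarithm of the number of pairs $(A,\chi)$ is at most
$$(5a\theta+16c)Nn+5L\le(5a\theta+21c)Nn\le\beta^2Nn/4 .\qquad\blacksquare$$

For the margin we can only assume that $v_X(t)$ is small, and the integral $H_X(t)$ may then be large. The following consequence of Theorem 2.4 confines the excess entropy to a subspace of small dimension.

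**Lemma 4.5** *For every $0<\theta<1$ there is $\kappa>0$ with the following property. Let $K\subset\mathbb R^q$ be compact, convex and symmetric, let $t>0$, and assume that $v_K(t/\kappa)\le\kappa q$. Then there are a set $\mathcal N\subset K$ and a subspace $E\subset\operatorname{span}K$, with $\log|\mathcal N|\le\theta q$ and $\dim E\le\theta q$, such that every point of $K$ is within $L_2$-distance $1/t$ of $\mathcal N+E$.*

**Proof.** Replacing $K$ by $tK$, assume that $t=1$. We may also assume that $K\ne\{0\}$. Let $D$ be the unit ball of $\|\cdot\|_{L_2}$, which is the Euclidean ball of radius $\sqrt q$.

Apply Theorem 2.4 in $\operatorname{span}K$ with $s=C_1/\theta$. There is $\mathcal N\subset K$ with $\log|\mathcal N|\le\theta q$ and $K\subset\mathcal N+2s\mathcal E$. Let $E$ be spanned by the principal semiaxes of $2s\mathcal E$ which are longer than $\sqrt q$. Then
$$D\cap E\subset2s\mathcal E\subset E+D,$$
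and it remains to bound $\dim E$.

Suppose that $\dim E>\theta q$. By comparison of volumes, $D\cap E$ contains at least $e^{3\theta q}$ points which are $e^{-3}$-separated in $L_2$, and hence in $\ell_\infty^q$. It is covered by at most $e^{\theta q}$ translates of $2s^2K$, so one translate contains at least $e^{2\theta q}$ of the points. Subtracting one of these from all of them gives an $e^{-3}$-separated subset of $K'=4s^2K\cap2D$. With $u_0=6e^3/\theta$, Lemma 4.3 gives
$$\theta q\le8H_{K'}(u_0).$$

Since $K'\subset2D$, we have $v_{K'}(u)\le4u^2q$ for every $u$. If $\kappa\le1/(4s^2u_0)$, then also $v_{K'}(u)\le v_K(1/\kappa)\le\kappa q$ for $u\le u_0$. Taking the geometric mean, $v_{K'}(u)\le2u\sqrt\kappa\,q$ in that range. Thus $H_{K'}(u_0)\le2u_0\sqrt\kappa\,q$, which is a contradiction once $16u_0\sqrt\kappa<\theta$. ■

The subspaces will be handled by counting sign patterns of polynomials, a method used for sign matrices by Alon, Frankl and Rödl [1] and in [4].

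**Proof (of Theorem 4.2).** Choose $0<\theta\le1/(8a)$ with
$$5a\theta+8a\theta\log\frac e{a\theta}\le\frac{\beta^2}4 . \tag{4.4}$$
Take $R$ and $\mathcal W$ from Lemma 4.4 and $\kappa$ from Lemma 4.5, and fix $0<c<\min\{\theta,\kappa\sqrt\beta/(6R)\}$. It suffices to bound the probability that $m(F,X,\delta)>1/L$ for each finite $L$ with
$$1<L\le c\min\{\rho_X(cn),\rho_{X^*}(cN)\}.$$
Indeed, the margin never exceeds $1$, and if the minimum is infinite we may let $L\to\infty$, since these events increase with $L$.

For such an $L$ we have $\rho_X(cn)>1$, so $cn>1$ and hence $\theta Nn>1$. Put $t=3L/\sqrt\beta$. As $2Rt/\kappa<L/c$,
$$v_X(2Rt/\kappa)\le cn\le\kappa q,\qquad v_{X^*}(2Rt/\kappa)\le cN\le\kappa N .$$
By (4.1), Lemma 4.5 applies with accuracy $1/(2Rt)$ to all the sets $K_w$ and $K_y$.

For each $w\in\mathcal W$, apply it to $K_w$ and lift the result through $T_w$. This gives a set $\mathcal N_w\subset B_{X^*}$ and a subspace $E_w\subset X^*$, with both $\log|\mathcal N_w|$ and $\dim E_w$ at most $3a\theta n$. For each $y\in(\mathcal N_w)^N$, apply it to $K_y$. This gives $\mathcal N_y\subset K_y$ and $E_y\subset\mathbb R^N$, with both $\log|\mathcal N_y|$ and $\dim E_y$ at most $\theta N$. There are at most $e^{5a\theta Nn}$ triples $(w,y,A)$ in which $A$ is an $N\times n$ matrix with columns in $\mathcal N_y$.

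Suppose that $M=(x_i^*(x_j))$ witnesses $m(F,X,\delta)>1/L$. Choose $w$ satisfying (4.2), and then $y_i\in\mathcal N_w$ and $g_i\in E_w$ with $\|T_w(x_i^*-y_i-g_i)\|_{L_2}\le1/(2Rt)$. The matrix $P=(g_i(x_j))$ has rank at most $3a\theta n$, and by (4.2),
$$\|M-P-(y_i(x_j))\|_{L_2}\le1/(2t).$$
Approximating the columns of $(y_i(x_j))$, we find $A$ with columns in $\mathcal N_y$ and $Q$ with columns in $E_y$ such that
$$\|M-(A+P+Q)\|_{L_2}\le1/t .$$
As in (4.3), it follows that $f_i(j)(A+P+Q)_{ij}>0$ for at least $(1+\beta)Nn/2$ pairs. Add the same sufficiently small positive number to all the entries of $A+P+Q$. The resulting matrix has no zero entries, and its sign matrix predicts $F$.

Fix $(w,y,A)$ and write $P$ as a product of two matrices with inner dimension $\lfloor3a\theta n\rfloor$. The entries of the last matrix are then polynomials of degree at most $2$ in $k$ variables, where
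$$k\le3a\theta n(N+n)+\theta Nn+1\le8a\theta Nn\le Nn .$$
Since $(8eNn/k)^k$ increases with $k$ in this range, Theorem 2.5 shows that they have at most $(e/(a\theta))^{8a\theta Nn}$ sign patterns. By (4.4), the total number of sign matrices is at most $e^{\beta^2Nn/4}$.

The final assertion holds because $\rho_{X^*}(cN)=\infty$ when $cN>\dim X$. ■

### 4.1 Spaces with regular growth of $\rho_X$

In this subsection $\dim X=n\ge3$, $c=c(\delta,1)$, and assertions on random classes hold with the probability given in Theorem 4.1.

Let us first recover (1.1). If $N\ge c^{-1}n\log(en)$, then by Lemma 2.1(1),
$$\lambda_X(cn)\le en\le\min\{\lambda_{X^*}(cN),Nn\},$$
and hence $L(F,X,\delta)\ge c\lambda_X(cn)$. Lemma 2.1(2), with $k=\lceil cn/\log n\rceil$, gives $\lambda_X(cn)\ge\rho_X(cn/\log n)$. For $1<p\le2$, averaging (2.1) over signs shows that $\rho_X(k)\ge k^{1-1/p}/T_p(X)$. Lemma 2.1(3) then gives $\lambda_X(cn)\ge(cn)^{1-1/p}/T_p(X)$.

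Next, consider a polynomial form of the stability assumption of [9]: for some $b,\alpha>0$,
$$\rho_X(k)\ge b\,(k/n)^\alpha\rho_X(n),\qquad k=1,\dots,n. \tag{4.5}$$
Under (4.5), the first bound in (1.1) loses a factor $(\log n)^\alpha$. Theorem 4.1 removes this loss.

**Corollary 4.6** *There is $c'=c'(\delta,b,\alpha)>0$ for which the following hold.*

1. *If $X$ satisfies (4.5) and $N\ge c^{-1}n\log(en)$, then $c'\rho_X(n)\le L(F,X,\delta)\le\rho_X(n)$.*
2. *If $X$ and $X^*$ satisfy (4.5), then for every $N\ge n$,*
$$c'\min\{\rho_X(n),e^{c'N/n}\rho_{X^*}(n)\}\le L(F,X,\delta)\le16\min\{\rho_X(n),e^{100N/n}\rho_{X^*}(n)\}.$$

**Proof.** By Lemma 2.1, if $X$ satisfies (4.5), then for every $u>0$,
$$b\,(u/2\alpha)^\alpha e^{u/2}\rho_X(n)\le\lambda_X(un)\le e^u\rho_X(n).$$
The same applies to $X^*$. Insert these estimates in Theorem 4.1, and use $L(F,X)\le\rho_X(n)\le Nn$. ■

By [9, Section 4.1], all the spaces $\ell_p^n$ satisfy (4.5) with $\alpha=1$ and an absolute constant $b$. Moreover, $\rho_{\ell_p^n}(n)$ is of order $n^{\min\{1-1/p,1/2\}}$. This gives the following.

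**Corollary 4.7** *Let $N\ge n$. There are constants $c',C'>0$, depending only on $\delta$, such that:*

1. *If $1\le p\le2$, then $c'n^{1-1/p}\le L(F,\ell_p^n,\delta)\le C'n^{1-1/p}$.*
2. *If $2\le p\le\infty$, then*
$$c'\min\{\sqrt n,\ n^{1/p}e^{c'N/n}\}\le L(F,\ell_p^n,\delta)\le C'\min\{\sqrt n,\ n^{1/p}e^{C'N/n}\}.$$

Thus for fixed $p>2$, a random class needs on the order of $n\log n$ functions to make the Lipschitz constant as large as $\sqrt n$. By Theorem 4.2, $O(n)$ functions already force the margin down to the order $1/\sqrt n$.

### 4.2 Counterexamples

**Lemma 4.8** *Let $1\le k\le n/6$ and $X=\ell_1^k\oplus_2\ell_2^{n-k}$. Then $L(\{-1,1\}^n,X)\le16e^{100n/k}$, while $\rho_X(r)\ge\sqrt r/9$ for every integer $6k\le r\le n$.*

**Proof.** Since $\rho_X(k)=1$, the first assertion follows from Theorem 3.2 and Lemma 2.1(1).

For the second, apply Lemma 3.1 with $r$ in place of $k$ and $Z=\ell_1^k$. In the Hilbert space $X/Z$, every signed sum of the images of the points of $B$ has norm at least $|B|/(3\rho_X(r))$. Averaging over signs, some such sum has norm at most $\sqrt{|B|}$. Hence $\rho_X(r)\ge\sqrt{|B|}/3\ge\sqrt r/9$. ■

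**Corollary 4.9** *Fix $1/2<\delta\le1$ and let $n$ be sufficiently large.*

1. *There is an $n$-dimensional space $X$ with $\rho_X(n)\ge\sqrt n/9$ in which every class satisfies $L(F,X)\le C(\delta)$. In this space a random class of $N\ge C(\delta)n$ functions satisfies $m(F,X,\delta)\le C(\delta)/\sqrt n$, with the probability given in Theorem 4.1.*
2. *There is an $n$-dimensional space $X$ with $\rho_X(2500n/\log n)\ge\sqrt{n/\log n}$ in which every class satisfies $L(F,X)\le16n^{1/4}$.*
3. *Every class of $N\le(n\log n)/400$ functions satisfies $L(F,\ell_\infty^n)\le16n^{1/4}$.*

**Proof.** For the first part, use Lemma 4.8 with $k=\lfloor cn/6\rfloor$, where $c$ is the constant of Theorem 4.2, and then apply that theorem. For the second, take $k=\lceil400n/\log n\rceil$. The third follows from Corollary 3.3, because $\lambda_{\ell_1^n}(s)=e^{s/n}$. ■

Part 1 disproves Conjecture 5.1 of [9] and answers the question on Lipschitz functions versus the margin. Part 2 shows that the argument $n/\log n$ in (1.1) cannot be replaced by one of larger order. Finally, (4.5) shows that $\rho_{\ell_\infty^n}(cn/\log n)$ is at least of order $\sqrt n/\log n$. By part 3, the bound (1.1) therefore does require $N$ of order $n\log n$.

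## 5 Concluding Remarks

The proofs of the lower bounds use only that $\delta Nn$ entries of the matrix $(f_i(j))$ are represented correctly, regardless of how they are distributed among the rows. They therefore apply to the weaker notion of soft embedding discussed in [7, 9].

The two sides of Theorem 4.1 differ by constants both in front of $\lambda$ and in its argument. In Corollaries 4.6(1) and 4.7(1) this leaves only a bounded factor. In general the gap can be larger, but it is at most polynomial, since $\lambda_X(us)\le\lambda_X(s)^u$ for $u\ge1$. We have not tried to find the best constants in the arguments.

The restriction $\dim X=O(n)$ enters through Lemma 4.4, although the estimates of Theorems 4.1 and 4.2 make sense in any dimension. We do not know whether they remain true without it.
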